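# COUNTING THE PARAMETERS OF A MULTIPLIER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For programs that are convex in $x$ once $\theta\in R^p$ is fixed, optimality can be certified by Lagrange multipliers that are functions of $\theta$. We determine how many coordinates of $\theta$ such a function must use near the optimum in the worst case, assuming a fixed splitting, $C^3$ data, Slater's condition and quadratic growth. With $m\le2$ constraints the answer is $\min\{m,p\}$. With three constraints it is $p$, even for quadratic data and after any homeomorphic change of the parameters.

*AMS Subject Classification:* 90 C 26, 90 C 31, 90 C 46

*Key words and phrases:* partly convex program, saddle point, multiplier function, quadratic growth, lower bound

## 1. INTRODUCTION

A constant Lagrange multiplier generally cannot certify optimality in a nonconvex program. Consider

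$$(P)\qquad \operatorname{Min}\ f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le0,\quad i=1,\dots,m,$$

where $z=(x,\theta)\in R^n\times R^p$ and all functions are convex in $x$ for every $\theta$. Put $L(z,u)=f^0(z)+\sum_iu_if^i(z)$. For these *partly convex* programs, Zlobec [**10**, **11**] described optimality of a feasible point $z^*=(x^*,\theta^*)$ using multipliers that vary with $\theta$. Under Slater's condition at $\theta^*$, his saddle-point condition amounts to

$$L(x,\theta,\tilde u(\theta))\ge f^0(z^*)\tag{1.1}$$

for some function $\tilde u\ge0$. Two examples show limits of this condition. Throughout, $\omega=e^{2\pi\sqrt{-1}/3}$.

**1.1. EXAMPLE.** For $t\in R$ and $\theta\in\mathbb C=R^2$, consider

$$\operatorname{Min}\ t\quad\text{s.t.}\quad-|\theta|^2-2\operatorname{Re}(\omega^j\theta^2)-t\le0,\quad j=1,2,3.$$

The origin is optimal, but no constant $\tilde u$ satisfies (1.1) near it. This is a known variant [**4**, Example 3.1] of examples due to Arutyunov and to Anitescu [**1**].

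**1.2. EXAMPLE.** The point $(x^*,\theta^*)=(0,1)$ is a global solution of

$$\operatorname{Min}\ (\theta-1)^2(x+\theta^2)\quad\text{s.t.}\quad x^2-\theta^4\le0.$$

The feasible set varies continuously with $\theta$, and Slater's condition holds at $\theta^*$. At $\theta=0$, however, (1.1) requires $x+\tilde u(0)x^2\ge0$ for all $x$, which is impossible. Thus the necessity part of [**10**, Theorem 2.2] can fail far from $\theta^*$. We therefore require (1.1) only near $z^*$, which also makes our lower bounds stronger.

The difficulty of using (1.1) grows with the number of variables on which $\tilde u$ depends. We study the following problem: when there are few constraints, can $\tilde u$ be chosen to depend on only a few coordinates of $\theta$?

With two constraints, under the assumptions of Section 2, two linear functions of $\theta$ suffice. With three, it may be impossible to discard even one coordinate. We know of no published lower bound for this problem that grows with $p$ while $m$ is fixed. Example 1.1 has only two parameters. Counting negative eigenvalues of the Hessian of $L$ does not give such a bound either, because Arutyunov's conditions [**2**] supply multipliers for which that count is bounded in terms of $m$.

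Our construction extends Example 1.1. It makes minimization over $x$ evaluate, by Horner's rule, a trigonometric polynomial whose coefficients are all the parameters. Section 3 gives the matching upper bounds. Section 4 shows that examples of this type need many convex variables and a very small growth constant.

## 2. A LOWER BOUND

We use the following assumption.

**(A)** The functions are $C^3$ near the feasible point $z^*$. There is $\hat x$ with $f^i(\hat x,\theta^*)<0$ for $i=1,\dots,m$. For some $\kappa>0$, all feasible $z$ near $z^*$ satisfy $f^0(z)\ge f^0(z^*)+\kappa|z-z^*|^2$.

**2.1. DEFINITION.** A *multiplier function* at $z^*$ is a function $\tilde u$ from a neighbourhood of $\theta^*$ to $R^m_+$ that satisfies (1.1) for all $z$ near $z^*$. It need not be continuous.

We denote by $\rho$ the least $k$ such that some multiplier function depends only on $\varphi_1(\theta),\dots,\varphi_k(\theta)$. Here $\varphi$ may be any homeomorphism from an open neighbourhood of $\theta^*$ onto an open subset of $R^p$.

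Under (A) a multiplier function exists, so $\rho\le p$. Indeed, restrict $x$ to a small ball around $x^*$. By convexity its interior contains a Slater point, which remains one for $\theta$ near $\theta^*$. Now apply convex duality for each such $\theta$.

Our main result is the following.

**2.2. THEOREM.** *Let $m,p\ge1$. Among partly convex programs satisfying (A), with $m$ constraints, $p$ parameters and arbitrary $n$, the largest value of $\rho$ is*

$$\min\{m,p\}\quad\text{if }m\le2,\qquad\qquad p\quad\text{if }m\ge3.$$

*The upper bounds hold with linear $\varphi$. They are attained by programs with data of degree at most two.*

The proof is completed in Section 3. The three-constraint examples have the form

$$(M)\qquad\operatorname{Min}\ t\quad\text{s.t.}\quad Q_j(y,\theta)-t\le0,\quad j=1,2,3,$$

where $x=(t,y)$ and the $Q_j$ are real quadratic forms.

Fix $p\ge2$ and put $K=\lceil p/2\rceil-1$. Identify $\theta\in R^p$ with $(\theta_0,\dots,\theta_K)\in\mathbb C^{K+1}$, taking $\theta_K$ real if $p$ is odd. Let $y=(y_1,\dots,y_K)\in\mathbb C^K$, so that $n=2K+1\le p$. Set

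$$y_{K+1}=0,\qquad s_k=\theta_k+y_{k+1},\quad k=0,\dots,K,$$

$$h=\sum_{k=1}^K\bigl(25|y_k|^2+|s_k|^2\bigr)-|s_0|^2,\qquad g=10\sum_{k=1}^Ks_k\bar y_k+s_0^2.$$

For $\lambda\in\mathbb C$ put $q_\lambda=h-\operatorname{Re}(\lambda g)$, and define

$$Q_j=q_{2\omega^j}+\eta\bigl(|y|^2+|\theta|^2\bigr),\qquad\eta=5^{-2K-1}.\tag{2.1}$$

If $\lambda=\zeta^2$ with $|\zeta|=1$, expanding the squares gives

$$q_\lambda=\sum_{k=1}^K|5y_k-\lambda s_k|^2-2\bigl(\operatorname{Re}(\zeta s_0)\bigr)^2.\tag{2.2}$$

**2.3. LEMMA.** *The forms (2.1) have these properties:*

(a) *$Q_j(y,0)\ge2|y|^2$ for each $j$.*

(b) *$\max_jQ_j(y,\theta)\ge\eta(|y|^2+|\theta|^2)$.*

(c) *For every nonzero $\xi\in R^p$ there are $y$ with $|y|\le|\xi|/4$ and $\tau\in R^p$ such that*

$$Q_j(y,\xi)+Q_j(0,\tau)<0,\qquad j=1,2,3.$$

*Proof.* (a) At $\theta=0$ we have $h\ge24|y|^2$ and $|g|\le11|y|^2$. Hence $Q_j\ge h-2|g|\ge2|y|^2$.

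(b) Given $(y,\theta)$, choose $|\zeta|=1$ with $\operatorname{Re}(\zeta s_0)=0$. By (2.2), $q_\lambda(y,\theta)\ge0$ for $\lambda=\zeta^2$. The unit circle lies in the triangle with vertices $2\omega^j$, and $q_\lambda$ is affine in $\lambda$. Therefore $q_{2\omega^j}(y,\theta)\ge0$ for some $j$.

(c) Take $\theta=\xi$ and $\lambda=\zeta^2$, $|\zeta|=1$. Define $y_K,\dots,y_1$ successively by $y_k=\lambda s_k/5$. Then $s_0=\sum_k(\lambda/5)^k\xi_k$, and (2.2) becomes

$$q_\lambda(y,\xi)=-2\Bigl(\operatorname{Re}\sum_{k=0}^K5^{-k}\xi_k\zeta^{2k+1}\Bigr)^2.$$

The mean of the right-hand side over $|\zeta|=1$ is $-\sum_k25^{-k}|\xi_k|^2\le-5\eta|\xi|^2$. We can therefore fix $\zeta$, and with it $y$, so that

$$h(y,\xi)-|g(y,\xi)|\le q_\lambda(y,\xi)\le-5\eta|\xi|^2.$$

Choose $\tau=(\tau_0,0,\dots,0)$ with $\tau_0^2=-g(y,\xi)$. Then $g(0,\tau)=-g(y,\xi)$ and $h(0,\tau)=-|g(y,\xi)|$. Consequently, for *every* $\mu\in\mathbb C$,

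$$q_\mu(y,\xi)+q_\mu(0,\tau)=h(y,\xi)-|g(y,\xi)|\le-5\eta|\xi|^2.\tag{2.3}$$

It remains to estimate the terms multiplied by $\eta$ in (2.1). From $5|y|\le|s|\le|\xi|+|y|$ we obtain $|y|\le|\xi|/4$ and $|s|\le5|\xi|/4$. The recursion also gives $|\tau|^2=|g(y,\xi)|\le2|s|^2$. Thus

$$|y|^2+|\xi|^2+|\tau|^2\le\tfrac{67}{16}|\xi|^2<5|\xi|^2.$$

Together with (2.3), this proves (c). ∎

By (a), the program $(M)$ is partly convex. Slater's condition holds for every $\theta$. By (b), the origin is the unique global solution, and $t\ge\frac\eta2|z|^2$ at feasible points with $t\le1$. So (A) holds, and convex duality even gives a function $\tilde u$ satisfying (1.1) on the whole space.

**2.4. THEOREM.** *Consider $(M)$ with the forms (2.1). Let $\psi$ be a continuous open map from an open neighbourhood of $0\in R^p$ to a topological space. Assume that $0$ is not an isolated point of $\psi^{-1}(\psi(0))$. Then every neighbourhood of $z^*=0$ contains points $z'=(x',\theta')$ and $z''=(x'',\theta'')$ such that*

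$$\psi(\theta')=\psi(\theta'')\qquad\text{and}\qquad\sup_{u\ge0}\ \min\{L(z',u),L(z'',u)\}<0.$$

*In particular, no multiplier function depends only on $\psi(\theta)$, and $\rho=p$.*

*Proof.* Take an arbitrarily small $\xi\ne0$ with $\psi(\xi)=\psi(0)$, and take $y,\tau$ from Lemma 2.3(c). There are $c>0$ and an arbitrarily small open neighbourhood $O$ of $\xi$ such that

$$Q_j(y,\theta')+Q_j(0,\tau)\le-c,\qquad\theta'\in O,\quad j=1,2,3.$$

The set $\psi(O)$ is a neighbourhood of $\psi(0)$. Hence, for every sufficiently small $\delta>0$, there is $\theta'\in O$ with $\psi(\theta')=\psi(\delta\tau)$. Put

$$\varepsilon=\frac{c\delta^2}{1+\delta^2},\qquad z'=(-\varepsilon,y,\theta'),\qquad z''=(-\varepsilon,0,\delta\tau).$$

Both points can be made as close to the origin as we wish. For every $u\ge0$,

$$\delta^2L(z',u)+L(z'',u)=-c\delta^2+\delta^2\sum_ju_j\bigl[Q_j(y,\theta')+Q_j(0,\tau)+c\bigr]\le-c\delta^2.$$

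So at least one of $L(z',u)$ and $L(z'',u)$ is at most $-\varepsilon$.

Finally, if $\varphi$ is as in Definition 2.1 and $k<p$, then $\psi=(\varphi_1,\dots,\varphi_k)$ satisfies the hypotheses. Hence $\rho=p$. ∎

REMARK. Suppose that fewer than $p$ coordinates of $\theta$ are fixed, and the remaining problem is bounded by Lagrangian duality. Theorem 2.4 shows that on some slice this bound lies strictly below the optimal value, however small a neighbourhood of $z^*$ is used.

REMARK. It is essential that the splitting is given and that $\tilde u$ does not depend on $x$, as in [**10**]. The proof of Lemma 2.3(b) produces multipliers depending only on the complex number $s_0=\theta_0+y_1$.

The next example supplies the other lower bounds in Theorem 2.2.

**2.5. EXAMPLE.** Let $1\le k\le p$, $x\in R^k$ and $\theta=(a,b)\in R^k\times R^{p-k}$. Consider

$$\operatorname{Min}\ \sum_{i=1}^k(x_i-a_i)+|x|^2-\tfrac12|a|^2+|b|^2\quad\text{s.t.}\quad a_i-x_i\le0,\quad i=1,\dots,k.$$

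At feasible points with $|a|\le\frac12$, the objective is at least $|x-a|^2+\frac12|\theta|^2$. Thus (A) holds at the origin.

By the Borsuk–Ulam theorem, a continuous map from a sphere in $R^k$ to $R^{k-1}$ identifies two antipodal points. So any $k-1$ continuous functions of $\theta$ agree at $(a,0)$ and $(-a,0)$ for some arbitrarily small $a\ne0$. At $x=0$, the two corresponding values of $L$ sum to $-|a|^2$ for every $u$. Hence $\rho\ge k$.

## 3. IMPORTANCE OF THE THIRD CONSTRAINT

Let $\Lambda$ be the set of Karush–Kuhn–Tucker multipliers of $(P)$ at $z^*$, with respect to the full variable $z$. Let $r$ be the rank of the gradients of the active constraints. In Theorem 2.4, $r=1$ and $\Lambda$ is a triangle. If $\Lambda$ has smaller dimension, $\rho$ is bounded independently of $n$ and $p$.

**3.1. THEOREM.** *Consider a partly convex program satisfying (A). If $\dim\Lambda\le1$, some multiplier function depends on at most $(1+\dim\Lambda)\,r$ linear functions of $\theta$. If at most two constraints are active, $r$ linear functions suffice.*

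We may take $z^*=0$ and $f^0(0)=0$. We delete the nonactive constraints and give them zero multipliers. Let $G$ be the Jacobian of the remaining constraints at $0$, and put

$$T=\ker G,\qquad C=\{d:Gd\le0,\ \nabla f^0(0)^{\mathrm T}d=0\},\qquad H_u(d)=d^{\mathrm T}\nabla^2_{zz}L(0,u)\,d.$$

A quadratic form and its symmetric bilinear form are denoted by the same letter.

Slater's condition implies the Mangasarian–Fromovitz condition, with direction $(\hat x,0)$. Under that condition, at a local minimum, $\Lambda$ is a nonempty compact polytope and $\max_{u\in\Lambda}H_u\ge0$ on $C$; see [**6**] or [**4**, Theorem 2.1]. Applying this with the objective $f^0-\kappa|z|^2$ gives

$$\max_{u\in\Lambda}H_u(d)\ge2\kappa|d|^2,\qquad d\in C.\tag{3.1}$$

We also use Yuan's lemma [**9**]: if the maximum of two quadratic forms is non-negative on a subspace, then so is some convex combination of them. Its application to a segment of multipliers follows Baccari and Trad [**3**].

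*Proof of Theorem 3.1.* (Choice of multipliers:) We first find $u^1,u^2\in\Lambda$, with the same support $I$, such that

$$H_{u^1},H_{u^2}\text{ are positive definite on }T,\qquad\max_jH_{u^j}>0\text{ on }C\setminus\{0\}.\tag{3.2}$$

If $\Lambda$ is a point, take $u^1=u^2$ and use (3.1).

Let $\Lambda$ be a segment. For $d\in C$, the subspace $T+Rd$ lies in $C\cup(-C)$. By (3.1) and Yuan's lemma, some $u\in\Lambda$ satisfies $H_u\ge2\kappa|\cdot|^2$ on this subspace. If $C=T$, we can again take $u^1=u^2$. Otherwise take the endpoints of the closed segment

$$\{u\in\Lambda:H_u\ge2\kappa|\cdot|^2\text{ on }T\}.$$

They satisfy (3.2). By compactness of the unit sphere, they still do after a small move into the relative interior of $\Lambda$, where all multipliers have the same support. In each case put $S=[u^1,u^2]$.

(Choice of coordinates:) For $j=1,2$, let

$$E_j=\{e\in T:H_{u^j}(e,(x,0))=0\text{ for all }x\in R^n\}.$$

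Then $\dim E_j\ge p-r$. By (3.2), $E_j$ meets $R^n\times\{0\}$ only at zero. Its projection $\Theta_j$ into $R^p$ therefore has codimension at most $r$.

Put $\Theta=\Theta_1\cap\Theta_2$ and $X=R^n\times\Theta$. The codimension of $\Theta$ is at most $2r$, and at most $r$ if $u^1=u^2$.

Every vector in $X$ is the sum of a vector in $E_j$ and a vector in $R^n\times\{0\}$. These are orthogonal for $H_{u^j}$, which is non-negative on $R^n\times\{0\}$ by convexity. Hence, for some $\gamma>0$,

$$H_u(x,\theta)\ge\gamma|\theta|^2,\qquad(x,\theta)\in X,\quad u\in S.\tag{3.3}$$

(The quadratic model:) Let $\Pi$ leave the components in $I$ unchanged and replace the others by their positive parts. Then $\Pi(Gd)=0$ exactly when $d\in C$. As with augmented Lagrangians [**8**], define

$$\Phi(d)=\tfrac12\max_jH_{u^j}(d)+\tfrac c2|\Pi(Gd)|^2.$$

By (3.2) and compactness, $\Phi(d)\ge\frac\gamma2|d|^2$ for all $d$, after taking $c$ large and reducing $\gamma$.

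For each $a\in\Theta^\perp$, choose a minimizer $d=(d_x,d_\theta)$ of $\Phi$ on $(0,a)+X$, and put $v=c\,\Pi(Gd)$. Since $\Phi(d)\le\Phi(0,a)$, both $d$ and $v$ are $O(|a|)$. The first-order condition for a maximum of two $C^1$ functions gives $u\in S$ with $H_u(d)=\max_jH_{u^j}(d)$, such that

$$\ell(z)=\tfrac12H_u(z)+v^{\mathrm T}Gz$$

has gradient orthogonal to $X$ at $d$. Also $\ell(d)\ge\Phi(d)$, because $v^{\mathrm T}Gd=c|\Pi(Gd)|^2$. For $z=(x,\theta)\in(0,a)+X$, (3.3) now yields

$$\ell(z)=\ell(d)+\tfrac12H_u(z-d)\ge\tfrac\gamma2\bigl(|d_\theta|^2+|\theta-d_\theta|^2\bigr)\ge\tfrac\gamma4|\theta|^2.\tag{3.4}$$

Define $\tilde u(\theta)=u+v$ for $\theta\in a+\Theta$. This function depends only on $a$. It is non-negative for small $a$, since the components $u_i$, $i\in I$, are bounded away from zero on $S$, and $v_i\ge0$ for $i\notin I$.

(The remainder:) Fix a small $\theta\in a+\Theta$. Since $|a|\le|\theta|$, we have $v=O(|\theta|)$. The convex quadratic $\ell(\cdot,\theta)$ is bounded below by (3.4), and its gradient at $x=0$ is $O(|\theta|)$.

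The kernel of its Hessian is the intersection of the kernels of the positive semidefinite matrices $\nabla^2_{xx}f^i(0)$, $i\in I\cup\{0\}$. This kernel does not depend on $u\in S$, so the nonzero eigenvalues are uniformly bounded away from zero. Thus $\ell(\cdot,\theta)$ has a minimizer $x'=O(|\theta|)$.

Taylor's formula gives, uniformly in $u\in S$,

$$L(x',\theta,u+v)=\ell(x',\theta)+O(|\theta|^3),\qquad\nabla_xL(x',\theta,u+v)=O(|\theta|^2).$$

By convexity in $x$ and (3.4), there is a constant $c'$ such that

$$L(x,\theta,\tilde u(\theta))\ge\Bigl(\tfrac\gamma4-c'(|x|+|\theta|)\Bigr)|\theta|^2\ge0$$

near the origin. This proves the first assertion.

Suppose now that at most two constraints are active. Their gradients are nonzero, so $\dim\Lambda\le1$. If $\Lambda$ contains two distinct points, their difference is a linear dependence between two nonzero gradients, so both of its components are nonzero. The midpoint then has both components positive, which gives $C=T$. Thus we can always take $u^1=u^2$, and $r$ linear functions suffice. ∎

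*Proof of Theorem 2.2.* The upper bounds follow from $\rho\le p$ and Theorem 3.1. For the lower bounds, use Example 2.5 with $k=\min\{m,p\}$ if $m\le2$ or $p=1$, and Theorem 2.4 otherwise. Add copies of the constraint $-1\le0$ to obtain exactly $m$ constraints. These can only decrease $L$, so the lower bounds persist. ∎

## 4. CONNECTIONS WITH CONDITIONING

The program in Theorem 2.4 has about $p$ convex variables, and its constant $\eta$ is exponentially small. To see how far these features are needed, consider any program $(M)$ such that, with $w=(y,\theta)$,

$$|Q_j(w)|\le|w|^2,\qquad Q_j(y,0)\ge\alpha|y|^2,\qquad\max_jQ_j(w)\ge\eta|w|^2,\tag{4.1}$$

where $0<\eta\le\alpha\le1$. Let $\Delta=\{u\in R^3_+:\sum_ju_j=1\}$. We write $Q_u=\sum_ju_jQ_j$, and similarly for other triples of forms.

The following lemma belongs to a known family of index results [**2**, **5**, **9**]. We prove the version needed here.

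**4.1. LEMMA.** *Let $R_1,R_2,R_3$ be quadratic forms with $\max_jR_j(w)>0$ for $w\ne0$. For every $w_0$ there is $u\in\Delta$ such that $R_u(w_0)\ge0$ and $R_u$ has at most one negative eigenvalue.*

*Proof.* Fix $\varepsilon>0$ and put $a_j=R_j(w_0)+\varepsilon$. For positive $b_1,b_2,b_3$, minimize $\sigma\ge0$ over $(w,\sigma)$ subject to

$$R_j(w)-\sigma a_j+b_j\le0,\qquad j=1,2,3.$$

The point $(\sqrt\sigma\,w_0,\sigma)$ is feasible for large $\sigma$. The sublevel sets are compact and $\sigma=0$ is infeasible. Hence there is a solution $(w,\sigma)$ with $\sigma>0$. By Sard's theorem, applied to each subset of the three constraints, we can choose $b$ so that the active gradients there are linearly independent.

Let $J$ be the active set. The classical first- and second-order conditions give $u\ge0$, supported in $J$, with $u^{\mathrm T}a=1$, $R_u(w,\cdot)=0$, and $R_u\ge0$ on

$$V=\{e:R_j(w,e)=0,\ j\in J\}.$$

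The equations defining $V$ are dependent, so $\operatorname{codim}V\le|J|-1$. If $|J|=3$, linear independence forces $w\ne0$. Then $w\notin V$ by hypothesis, and $R_u\ge0$ on $V+Rw$. In every case $R_u$ is non-negative on a subspace of codimension at most one.

After normalizing $u$ to lie in $\Delta$, we have $R_u(w_0)>-\varepsilon$. Let $\varepsilon\to0$ and take a limit point. ∎

**4.2. THEOREM.** *Under (4.1), the program $(M)$ has a multiplier function at the origin depending on at most*

$$\min\Bigl\{3n+6,\ \tfrac92(k+1)(k+2)\Bigr\},\qquad k=\Bigl\lceil\frac1\alpha\ln\frac4{\alpha\eta}\Bigr\rceil,$$

*linear functions of $\theta$.*

*Proof.* We use the following alternative for three quadratic forms on a subspace $W$. Either some convex combination is non-negative on $W$, or there are $w_1,w_2,w_3\in W$ such that, for each form, the sum of its values at these vectors is negative. To see this, separate the convex cone generated by the joint range from the open negative orthant, and use Carathéodory's theorem when the two sets meet.

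Put $R_j=Q_j-\frac\eta2|\cdot|^2$. If some $R_u$, $u\in\Delta$, is non-negative everywhere, a constant multiplier works. Otherwise choose $e_1,e_2,e_3$ with $\sum_lR_j(e_l)<0$ for all $j$. The subspace

$$Z=\{w:R_j(e_l,w)=0\text{ for all }j,l\}$$

has codimension at most nine. Let $U$ be the set of $u\in\Delta$ for which $R_u$ has at most one negative eigenvalue. For $u\in U$, some $e_l$ is negative for $R_u$ and is $R_u$-orthogonal to $Z$. Therefore $R_u\ge0$ on $Z$.

We next find a subspace $\Theta$, of codimension at most the stated bound, such that

$$Q_u\ge0\text{ on }X=R^{n-1}\times\Theta\qquad\text{for all }u\in U.\tag{4.2}$$

Write $R_u(y,\theta)=y^{\mathrm T}A_uy+2y^{\mathrm T}B_u\theta+R_u(0,\theta)$. For $u\in\Delta$, the eigenvalues of $A_u$ lie in $[\alpha/2,1]$, and $\|B_u\|\le1$.

For the first bound, impose $B_j\theta=0$ for $j=1,2,3$, and $(0,\theta)\in Z$. These are at most $3(n-1)+9$ equations, and they imply (4.2).

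For the second bound, we approximate the minimizer in $y$ by a polynomial in $u$, an idea familiar from parametric equations [**7**]. Put

$$y_u(\theta)=-\sum_{i=0}^{k-1}(\mathrm{Id}-A_u)^iB_u\theta.$$

It differs from the exact minimizer by $(\mathrm{Id}-A_u)^kA_u^{-1}B_u\theta$. Hence

$$R_u(y_u(\theta),\theta)-\min_yR_u(y,\theta)\le\frac2\alpha\Bigl(1-\frac\alpha2\Bigr)^{2k}|\theta|^2\le\frac\eta2|\theta|^2.$$

On $\Delta$, $y_u(\theta)$ is a polynomial of degree at most $k$ in $(u_1,u_2)$, with coefficients linear in $\theta$. Requiring $(y_u(\theta),\theta)\in Z$ for all $u\in\Delta$ thus imposes at most $\frac92(k+1)(k+2)$ linear equations. For such $\theta$ and $u\in U$, we get $R_u(y,\theta)\ge-\frac\eta2|\theta|^2$ for every $y$. This gives (4.2).

Finally, fix $a\in\Theta^\perp$ and apply the alternative to $Q_1,Q_2,Q_3$ on $W=X+R(0,a)$. Suppose that $\sum_lQ_j(w_l)<0$ for all $j$. Mixing the three vectors by an orthogonal $3\times3$ matrix preserves these sums. Since $\dim W/X\le1$, we may assume that $w_2,w_3\in X$. Lemma 4.1 gives $u\in U$ with $Q_u(w_1)\ge R_u(w_1)\ge0$. By (4.2), $\sum_lQ_u(w_l)\ge0$, a contradiction.

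So some $u(a)\in\Delta$ satisfies $Q_{u(a)}\ge0$ on $W$. Since $L=Q_u$ for $u\in\Delta$, we may take $\tilde u(\theta)=u(a)$ for $\theta\in a+\Theta$. ∎

**4.3. COROLLARY.** *Fix $0<\alpha\le1/31$. There are $c_1,c_2>0$ such that, for all sufficiently small $\eta$, the largest $\rho$ among programs $(M)$ satisfying (4.1), over all dimensions, lies between $c_1\ln(1/\eta)$ and $c_2\ln^2(1/\eta)$.*

*Proof.* The upper bound is Theorem 4.2. For the forms (2.1), we have $|h|\le27|w|^2$ and $|g|\le17|w|^2$, so $|Q_j|\le62|w|^2$. After division by 62, they satisfy (4.1) whenever $\eta\le\min\{\alpha,5^{-p}/62\}$. This scaling does not affect the proof of Theorem 2.4, so $\rho=p$. ∎

Thus, in the class (4.1) with fixed $\alpha$, the equality $\rho=p$ forces $n\ge p/3-2$ and $\eta\le e^{-c\sqrt p}$ for large $p$, where $c>0$ depends on $\alpha$. Within this class, the number of convex variables in our example is optimal up to a constant factor. We have not determined the exact order in Corollary 4.3.
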